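# Optimal Online Discrepancy of General Function Classes via Leave-One-Out Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online discrepancy minimization for an arbitrary class of real valued functions, with points generated by an unknown source. We show that offline bounds on hereditary discrepancy can be achieved online. The loss is a constant factor when the offline bound grows polynomially in the number of points $T$, and at most a poly-logarithmic factor in $T$ in general. It does not depend on the size or dimension of the class. The guarantee holds at the final time for points in random order, and at all times for i.i.d. points. In particular, the optimal online discrepancy for classes of VC-dimension $d\ge2$ is $\Theta_d(T^{1/2-1/(2d)})$, with no logarithmic factor. Our algorithms treat the current imbalance as a target to be learned, and cancel it with coins biased by a leave-one-out fit. Finally, we show that a factor $\Omega(\log T/\log\log T)$ is unavoidable for general classes in random order.

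**Keywords:** online discrepancy, covariate balancing, leave-one-out, fat-shattering

## 1. Introduction

Online balancing is a game of $T$ rounds between Nature and a learner, both of whom know a class $\mathcal F$ of functions on a space $\mathcal X$. In round $t$, Nature shows a point $X_t$, and the learner irrevocably assigns it a sign $\epsilon_t\in\{-1,+1\}$. The learner wants to keep the *discrepancy*
$$\sup_{f\in\mathcal F}\Big|\sum_{s\le t}\epsilon_sf(X_s)\Big|$$
small. In a sequential experiment, the signs are treatments and $\mathcal F$ is a model for the outcomes (Kallus, 2018; Harshaw et al., 2024). In data compression, the points with a plus sign form a coreset for the loss class $\mathcal F$ (Karnin and Liberty, 2019).

Independent signs typically give discrepancy of order at least $\sqrt T$. Much less is possible when the points are known in advance: $1$ for intervals, and $O(T^{1/2-1/(2d)})$ for classes of VC-dimension $d\ge2$ (Matoušek, 1995). Online, even an oblivious adversary forces $\Omega(\sqrt T)$ for intervals (Jiang et al., 2019). This has led to the question of whether *stochastic* arrivals allow an online learner to match the offline bounds (Bansal and Spencer, 2020; Bansal et al., 2020, 2021). Positive answers are known for particular classes and distributions, and for finite classes with a loss that grows with their size.

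We answer the question for every class, without knowledge of the distribution. The argument rests on the following principle (informally):

> *The imbalance left by $n$ random signs equals a combination of $O(n)$ fresh points with small coefficients, up to an error controlled by the offline discrepancy.*

Small coefficients can be used as biases for future coins. The learner cannot see the fresh points in advance, so it fits the imbalance on those seen so far and uses only the coefficient of the current point. By symmetry, this produces the correct drift.

**Summary of results.** Let $D(m)$ be the largest offline discrepancy of at most $m$ of the input points, so that $D(T)$ is the hereditary discrepancy of the input. For an i.i.d. source, the points range over its support.

**Theorem 1 (Informally).** *For any class and any $T$ points in random order, an online algorithm achieves expected final discrepancy*
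$$O\Big(\sum_{k\ge0}(k+1)^3D(T/2^k)\Big)\le O(D(T)\log^4T).$$

**Theorem 2 (Informally).** *For any class and any unknown i.i.d. source, an online algorithm achieves the same bound for the maximum over all prefixes, with $(k+1)^{11}$ in place of $(k+1)^3$.*

The hidden constants are absolute, and the algorithms do not need to know $D$. If $D(m)=O(m^a)$ for some $a>0$, both sums are $O(T^a)$. This gives a tight rate for VC classes.

**Corollary 1 and Theorem 3 (Informally).** *For fixed $d\ge2$, the minimax online discrepancy of classes of VC-dimension $d$ under an unknown i.i.d. source is $\Theta(T^{1/2-1/(2d)})$.*

Theorem 4 shows that the factor $\log^4T$ in Theorem 1 cannot be replaced by $o(\log T/\log\log T)$.

**Related work.** Bansal and Spencer (2020) achieved discrepancy $O(\sqrt T)$ for $T$ uniform vectors in $\{-1,1\}^T$. Other specific distributions are studied by Altschuler and Tikhomirov (2026) and Wengiel (2026). Dwivedi et al. (2019), Jiang et al. (2019) and Bansal et al. (2020, 2021) treated intervals, boxes and bounded vectors under stochastic arrivals. For vectors of bounded Euclidean norm and an oblivious adversary, Alweiss et al. (2021) obtained logarithmic discrepancy, and Kulkarni et al. (2024) obtained the optimal $O(\sqrt{\log T})$; see also Aden-Ali (2026). For boxes and for vectors of bounded Euclidean norm, the best specialized bounds have smaller logarithmic factors than ours.

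The closest result is that of Nikolov, Tang and Ullman (2026). They compete with hereditary discrepancy for *finite* classes against an oblivious adversary, up to logarithmic factors. In that model, the loss must grow with the size of the class (see Theorem 4). Offline, Dadush et al. (2018) gave an algorithm that is within a logarithmic factor of hereditary discrepancy in any norm. To our knowledge, no online guarantee for arbitrary classes was known, and the exact online rate was open even for halfplanes.

We use several known techniques. Leave-one-out prediction goes back to Haussler et al. (1994). Its analysis by a reversed martingale, followed by a union bound on the fixed sample, is due to Wu et al. (2022). Aden-Ali et al. (2023) combined that analysis with suffix averaging, as we do in Lemma 4. Correcting errors in stages of decreasing length appears in Kim and Roche (1998). The link between discrepancy and fat-shattering appears in Mendelson (2011), and our covering lemma is that of Alon et al. (2021).

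## 2. Problem Formulation

Let $\mathcal F$ be a class of measurable functions $\mathcal X\to\mathbb R$ with $\sup_{f\in\mathcal F}|f(x)|<\infty$ for every $x$. For measurability we take $\mathcal F$ to be countable. Adding pointwise limits changes no discrepancy, so classes such as halfspaces are included. Vector balancing in any separable normed space is also included, by taking $\mathcal F$ to be a norming set.

Let $\mathcal K$ consist of all finite sums $\sum_ic_if_i$ with $f_i\in\mathcal F$ and $\sum_i|c_i|\le1$. For a signed measure $w$, write $w(f)=\int f\,dw$ and
$$\|w\|=\sup_{f\in\mathcal F}|w(f)|=\sup_{f\in\mathcal K}w(f).$$
An online algorithm chooses $\epsilon_t$ from $X_1,\dots,X_t$ and its own coins. It knows only $\mathcal F$ and $T$. Its *imbalance* at time $t$ is $Z_t=\sum_{s\le t}\epsilon_s\delta_{X_s}$.

The offline discrepancy of a list is $\operatorname{disc}(x_1,\dots,x_m)=\min_{\epsilon}\|\sum_i\epsilon_i\delta_{x_i}\|$. We consider two sources, each with a *profile* $D$.

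- **Random order.** The input is a uniformly random ordering of an unknown list $x_1,\dots,x_T$. Here $D(m)$ is the largest discrepancy of a sublist of length at most $m$.
- **I.i.d.** The input is i.i.d. from an unknown $\mu$. Here $D(m)=\max_{j\le m}\operatorname{ess\,sup}\operatorname{disc}(X_1,\dots,X_j)$, which we assume finite.

In both cases $m$ may be real, and $D(m)=0$ for $m<1$. A result for random order applies to any exchangeable source, by conditioning on the unordered sample. Define
$$\Delta_q(n)=\sum_{k\ge0}(k+1)^qD(n2^{-k}).$$

**Proposition 1.** *For $n\ge1$ and $q,s\ge0$,*
$$\Delta_q(2n)\le(2^q+3)\Delta_q(n),\qquad \sum_{j\ge0}(j+1)^s\Delta_q(n2^{-j})\le\Delta_{q+s+1}(n),$$
*and $\Delta_q(n)\le(1+\log_2n)^{q+1}D(n)$. If $D(m)\le Am^a$ for all $m$, where $a>0$, then $\Delta_q(n)=O_{a,q}(An^a)$.*

The first inequality uses $D(2n)\le3D(n)$, which follows by splitting a list into three parts. The others follow by collecting terms.

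**Example 1.** The discrepancy of the full list alone cannot serve as a benchmark. Let $\mathcal F=\{x\mapsto x\}$ and let $\mu$ be uniform on $[0,1]$. Sorting the sample, pairing neighbors and signing the pairs greedily gives expected discrepancy $o(1)$ for even $T$. However, every online algorithm has $\mathbb E\|Z_T\|\ge\mathbb E\big|\|Z_{T-1}\|-X_T\big|\ge1/4$.

Throughout, $C$ is an absolute constant whose value may change, and $\log$ is the natural logarithm. For a random variable $\xi$ and $p\ge1$, we write $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$.

## 3. Upper Bounds on Discrepancy via Leave-One-Out Balancing

Both algorithms are built from one convex program.

**Definition 1.** Let $Y$ be a finitely supported signed measure and let $r>0$. The *fit* $u(Y,r;z_1,\dots,z_t)$ is the minimizer of $\|Y-\sum_iu_i\delta_{z_i}\|$ over $u\in[-r,r]^t$ that has least Euclidean norm. Given points $z_1,\dots,z_{2n}$, the *leave-one-out biases* for $(Y,r)$ are the functions
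$$\phi_t(x)=\frac tn\,u_t(Y,r;z_1,\dots,z_{t-1},x),\qquad n<t\le2n.$$

Clearly $|\phi_t|\le2r$. The fit is unique, so permuting the points permutes its coordinates. By the minimax theorem, its error is
$$\min_{u\in[-r,r]^t}\Big\|Y-\sum_iu_i\delta_{z_i}\Big\|=\sup_{f\in\mathcal K}\Big\{Y(f)-r\sum_{i\le t}|f(z_i)|\Big\}.\tag{1}$$

**Definition 2.** A random vector $W\in\mathbb R^n$ is *regular* if $\max_i|W_i|\le4$ and
$$\mathbb Ee^{\lambda W(G)}\le e^{16\lambda^2|G|}\quad\text{for all }G\subset[n],\ \lambda\in\mathbb R,$$
where $W(G)=\sum_{i\in G}W_i$.

The following lemma is the only place where offline discrepancy is used in an essential way. It is proved in Appendix A. Let $\mathcal K'=\mathcal K\cup\{|f|:f\in\mathcal K\}$.

**Lemma 1.** *Let $x_1,\dots,x_n$ be a fixed list whose profile is at most $D$, and let $W$ be regular. For $\eta\in(0,1]$, the nonnegative variable*
$$\Gamma_\eta(W)=\sup_{g\in\mathcal K'}\Big\{\Big|\sum_iW_ig(x_i)\Big|-\eta\sum_i|g(x_i)|\Big\}$$
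*satisfies $[\Gamma_\eta(W)]_p\le Cp\,\eta^{-2}\Delta_2(n)$ for all $p\ge1$.*

Next we show that the leave-one-out biases reproduce their target, up to the fitting error and a regular vector.

**Lemma 2.** *Fix $Y$, $r\le1/2$ and $x_1,\dots,x_{2n}$. Let $z_t=x_{\pi(t)}$ for a uniform permutation $\pi$. Then*
$$\sum_{t=n+1}^{2n}\phi_t(z_t)\delta_{z_t}=Y+R+\sum_{i=1}^{2n}W_i\delta_{x_i},\qquad \|R\|\le\sup_{f\in\mathcal K}\Big\{Y(f)-r\sum_{t\le n}|f(z_t)|\Big\},$$
*where $\max_i|W_i|\le3/2$ and $\mathbb Ee^{\lambda W(G)}\le e^{2\lambda^2|G|}$ for all $G$ and $\lambda$.*

**Proof.** We reveal $\pi$ backwards, as in Wu et al. (2022). Let $\mathcal G_t=\sigma(\pi(t+1),\dots,\pi(2n))$. This determines the set $I_t=\{\pi(1),\dots,\pi(t)\}$. It therefore determines the fit $c_t\in\mathbb R^{2n}$ of $Y$ on $(x_i)_{i\in I_t}$, extended by zeros.

Let $e_i$ denote the standard basis vectors, and put
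$$U_t=\phi_t(z_t)e_{\pi(t)}=\frac tn\,c_{t,\pi(t)}\,e_{\pi(t)}.$$
This vector is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the index $\pi(t)$ is uniform on $I_t$, so $\mathbb E[U_t\mid\mathcal G_t]=c_t/n$. The claimed identity holds with
$$W=\sum_{t>n}\Big(U_t-\frac{c_t}n\Big),\qquad R=\frac1n\sum_{t>n}\Big(\sum_ic_{t,i}\delta_{x_i}-Y\Big).$$
The bound on $R$ follows from (1), since $I_n\subset I_t$. Also $|W_i|\le2r+r\le3/2$.

For the moment bound, we use a standard self-normalized inequality. If $\zeta,\zeta'$ are bounded and i.i.d., symmetry and $\cosh a\le e^{a^2/2}$ give $\mathbb Ee^{\zeta-\zeta'-(\zeta-\zeta')^2/2}\le1$. Since $(\zeta-\zeta')^2/2\le\zeta^2+\zeta'^2$, Jensen's inequality in $\zeta'$ gives
$$\mathbb E\exp\big(\zeta-\mathbb E\zeta-\zeta^2-\mathbb E\zeta^2\big)\le1.$$
Apply this to $\zeta_t=\lambda U_t(G)$ conditionally on $\mathcal G_t$, and use the tower property. We obtain
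$$\mathbb E\exp\Big(\lambda W(G)-\sum_{t>n}\zeta_t^2-\sum_{t>n}\mathbb E[\zeta_t^2\mid\mathcal G_t]\Big)\le1.$$
We have $\zeta_t^2\le\lambda^21\{\pi(t)\in G\}$ and $\mathbb E[\zeta_t^2\mid\mathcal G_t]\le\lambda^2|G|/n$. Hence each of the two sums is at most $\lambda^2|G|$. ∎

### 3.1 Final Discrepancy under Random Order

**Theorem 1.** *For every class $\mathcal F$ there is an online algorithm such that, for every list of $T$ points in random order and every $p\ge1$,*
$$\big[\|Z_T\|\big]_p\le Cp\,\Delta_3(T).$$

The algorithm works in stages of decreasing length. Each stage cancels the noise of the previous one and leaves less noise of its own.

**Proof.** If $T<4$, any signs give $\|Z_T\|\le3D(1)$. Otherwise choose $m=2^J$ with $4m\le T<8m$. Let $B_0$ consist of the first $T-4m+2$ rounds. Divide the remaining rounds into consecutive stages $B_1,\dots,B_{J+1}$, where $|B_j|=2n_j$ and $n_j=m2^{1-j}$. Let $A_j$ be the first half of $B_j$. Note that $|B_{j-1}|\le5n_j$.

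In $B_0$ and in each $A_j$, the algorithm uses fair signs. Let $Z^{(j)}$ be the imbalance at the end of $B_j$. In the second half of $B_j$, the algorithm computes the leave-one-out biases for $(-Z^{(j-1)},1/2)$ from the points $z_1,z_2,\dots$ of that stage. It gives $z_t$ a sign of mean $\phi_t(z_t)$, using a fresh coin.

Condition on the history before $B_j$ and on the set of indices arriving in $B_j$. Their order is uniform, so Lemma 2 gives
$$Z^{(j)}=R_j+W_j,\qquad \|R_j\|\le\sup_{f\in\mathcal K}\Big\{Z^{(j-1)}(f)-\frac12\sum_{t\in A_j}|f(X_t)|\Big\}.\tag{2}$$
Here $W_j$, viewed as a measure on the points of $B_j$, is the vector from Lemma 2 plus the vector of centered signs. Given the order, the centered signs are independent, and each lies in an interval of length $2$. By Hoeffding's lemma, $W_j$ is regular. For $j=0$ we take $R_0=0$ and $W_0=Z^{(0)}$, which is also regular.

By the definition of $\Gamma_j:=\Gamma_{1/24}(W_{j-1})$, all $f\in\mathcal K$ satisfy
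$$W_{j-1}(f)\le\frac1{24}\sum_{t\in B_{j-1}}|f(X_t)|+\Gamma_j.\tag{3}$$

We now compare $B_{j-1}$ with $A_j$. Condition only on the set $S$ of indices arriving in $B_{j-1}\cup A_j$. Those arriving in $A_j$ form a uniform subset $A\subset S$ of density $\rho\ge1/6$. By Hoeffding's bound for sampling without replacement (Hoeffding, 1963), the vector $1_A-\rho1_S$ is regular. With $\Gamma_j'=\Gamma_{1/12}(1_A-\rho1_S)$, all $f\in\mathcal K$ satisfy
$$\sum_{t\in A_j}|f(X_t)|\ge\frac1{12}\sum_{t\in B_{j-1}}|f(X_t)|-\Gamma_j'.\tag{4}$$

Substituting $Z^{(j-1)}=R_{j-1}+W_{j-1}$, (3) and (4) into (2) gives
$$\|R_j\|\le\|R_{j-1}\|+\Gamma_j+\Gamma_j'/2.$$
By Lemma 1, both $[\Gamma_j]_p$ and $[\Gamma_j']_p$ are at most $Cp\,\Delta_2(6n_j)\le Cp\,\Delta_2(T2^{-j})$. The last stage has two points, so $\|W_{J+1}\|\le8D(1)$. Summing over $j$ and applying Proposition 1 proves the theorem. ∎

Each round solves at most one fit, in at most $T$ variables. Evaluating its objective is a weighted empirical risk minimization over $\mathcal F\cup(-\mathcal F)$.

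### 3.2 Prefix Discrepancy under an Unknown Distribution

The preceding algorithm can have a large imbalance at intermediate times. To control every prefix, we correct at all dyadic time scales simultaneously.

**Theorem 2.** *For every class $\mathcal F$ there is an online algorithm such that, for every i.i.d. source and every $p\ge1$,*
$$\Big[\max_{t\le T}\|Z_t\|\Big]_p\le Cp\,\Delta_{11}(T).$$

We need two lemmas, both proved in Appendix B. Write $\psi\mu$ for the measure with density $\psi$ with respect to $\mu$. For $s\ge0$, define
$$N(w,s)=\sup_{f\in\mathcal K}\{w(f)-s\,\mu(|f|)\}.$$
This quantity is nonincreasing in $s$ and satisfies
$$N\Big(\sum_ia_iw_i,\ \sum_i|a_i|s_i\Big)\le\sum_i|a_i|N(w_i,s_i).\tag{5}$$
For a block $B$ of rounds, let $Q_B\ge0$ be the least number such that all $f\in\mathcal K$ satisfy
$$\tfrac12|B|\mu(|f|)-Q_B\le\sum_{t\in B}|f(X_t)|\le\tfrac32|B|\mu(|f|)+Q_B.\tag{6}$$

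**Lemma 3.** *Let $B$ be a block of $n$ rounds, and let $b_t:\mathcal X\to[-1,1]$ be determined before round $t$. Let $\xi_t$ be either $b_t(X_t)$ or a sign with that mean drawn with a fresh coin. Then, for $\eta\in(0,1]$,*
$$\Big[N\Big(\sum_{t\in B}(\xi_t\delta_{X_t}-b_t\mu),\ \eta n\Big)\Big]_p\le Cp\,\eta^{-2}\Delta_2(n),\qquad [Q_B]_p\le Cp\,\Delta_2(n).$$

**Lemma 4.** *Let $P$ be a block of $n$ rounds. Let $Y=\sum_{t\in P}y_t\delta_{X_t}$ be determined by the end of $P$, with $|y_t|\le r\le1/6$. Form the leave-one-out biases for $(Y,3r)$ from the next $2n$ points, and put $\psi=\frac1n\sum_{t=n+1}^{2n}\phi_t$. Then $|\psi|\le6r$, and for every $\eta\in(0,1]$,*
$$[N(Y-n\psi\mu,\ \eta n)]_p\le Cp\,\eta^{-2}\Delta_2(n).$$

Lemma 4 turns a correction into a fixed function $\psi$, whose drift can later be undone exactly by using $-\psi$. We undo the correction for a block while applying the correction for its parent. This keeps the errors of the many short blocks from accumulating.

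**Proof of Theorem 2.** By Proposition 1, we may assume $T=2^J$. For $0\le k\le J$, partition $[T]$ into consecutive *blocks of level $k$*, each of length $n_k=T2^{-k}$. Put $r_k=1/(20(k+1)^2)$.

*The schedule.* For a block $P$, let $\sigma_P(t)$ be the fraction of the shifted block $P+3|P|$ that lies in $[1,t]$. Let $P^*$ be the parent of $P$, and define
$$\theta_P=\sigma_P-\sigma_{P^*},\qquad \dot\theta_P(t)=\theta_P(t)-\theta_P(t-1).$$
For the root, set $\theta_P=\sigma_P$.

If $P$ ends at time $e$, then $\theta_P$ takes values in $[0,1]$ and vanishes on $[0,T]$ outside the interval $(e+2|P|,e+7|P|)$. At any time and level, at most one weight rises, at rate $1/|P|$, and at most two weights fall, each at half that rate. Consequently, for $t\le T$,
$$\sum_{P\text{ of level }k}\theta_P(t)\le5,\qquad \sum_{P\text{ of level }k}|P|\,|\dot\theta_P(t)|\le2.\tag{7}$$
Telescoping along the blocks that contain a round $s$ gives
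$$\sum_{P\ni s}\theta_P(t)=1\{s\le t-3\}.\tag{8}$$

*The algorithm.* Each block $P$ is assigned a measure $Y_P$ and a function $\psi_P$. In round $t$, the algorithm draws $\epsilon_t$ with mean $b_t(X_t)$ and records $m_t$, where
$$b_t=-\sum_P|P|\dot\theta_P(t)\psi_P,\qquad m_t=\epsilon_t\delta_{X_t}+\sum_P\dot\theta_P(t)Y_P.$$
When a block $P$ of level $k$ ends, the algorithm fits $M_P=\sum_{t\in P}m_t$ on the points of $P$ with radius $r_k$. The fitted measure is $Y_P$. It then builds $\psi_P$ from $Y_P$ and the next $2|P|$ points, as in Lemma 4.

Both objects are available before $\theta_P$ becomes nonzero, so $b_t$ is determined before round $t$. By (7), $|b_t|\le12\sum_kr_k<1$. Thus the algorithm is well defined.

*Reduction to fitting errors.* The definition of $m_t$ gives $Z_t=\sum_{s\le t}m_s-\sum_P\theta_P(t)Y_P$. By (8),
$$Z_t=\sum_P\theta_P(t)(M_P-Y_P)+\sum_{s=\max\{1,t-2\}}^tm_s.$$
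Put $e_P=\|M_P-Y_P\|$. Since $\|m_s\|\le e_{\{s\}}+D(1)$, (7) yields
$$\max_{t\le T}\|Z_t\|\le3D(1)+8\sum_{k=0}^J\ \max_{B\text{ of level }k}e_B.\tag{9}$$

*The error of one block.* Fix $B$ of level $k$. By (1) and (6),
$$e_B\le N(M_B,\ r_kn_k/2)+Q_B.$$
With the deterministic coefficients $a_P=\sum_{t\in B}\dot\theta_P(t)$, we have
$$M_B=\sum_{t\in B}(\epsilon_t\delta_{X_t}-b_t\mu)+\sum_Pa_P\big(Y_P-|P|\psi_P\mu\big).\tag{10}$$
Each $a_P$ is a difference of two values of $\theta_P$. The two bounds in (7) therefore give
$$\sum_{P\text{ of level }j}|a_P|\le10\min\{1,2^{j-k}\}.$$
It follows that $n_k+\sum_P|a_P||P|\le n_k+10(k+2)n_k\le21(k+1)n_k$.

Take $\eta=r_k/(42(k+1))$ and apply (5) to (10). Use Lemma 3 for the first sum and Lemma 4 for each term of the second. Since $\eta^{-2}=C(k+1)^6$, we get
$$[e_B]_p\le Cp\,(k+1)^6\sum_{j=0}^J\min\{1,2^{j-k}\}\Delta_2(n_j).$$

*Summation.* There are $2^k$ blocks of level $k$, so $[\max_Be_B]_p\le2\max_B[e_B]_{p+k}$. Also $p+k\le p(k+1)$. By (9) and Proposition 1,
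$$\Big[\max_{t\le T}\|Z_t\|\Big]_p\le Cp\sum_{j,k}(k+1)^7\min\{1,2^{j-k}\}\Delta_2(n_j)\le Cp\sum_j(j+1)^8\Delta_2(n_j)\le Cp\,\Delta_{11}(T).\qquad∎$$

### 3.3 Tight Bounds for VC Classes and Finite Classes

In the first two corollaries, the bound holds for $\mathbb E\|Z_T\|$ under random order, and for $\mathbb E\max_{t\le T}\|Z_t\|$ under any unknown i.i.d. source.

**Corollary 1.** *Let $d\ge2$. For a binary class of VC-dimension $d$, and for halfspaces in $\mathbb R^d$, the online discrepancy is $O_d(T^{1/2-1/(2d)})$.*

**Proof.** Matoušek (1995) proved the following for $d>1$: if a set system has at most $Am^d$ traces on every set of $m$ points, then its discrepancy on $m$ points is $O_{A,d}(m^{1/2-1/(2d)})$. Both kinds of classes satisfy this hypothesis, and repeated points can be cancelled in pairs. Apply Theorems 1 and 2 with Proposition 1. ∎

**Corollary 2.** *For a class of $L\ge T$ functions into $[-1,1]$, the online discrepancy is $O(\sqrt{T\log(eL/T)})$.*

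**Proof.** Spencer's theorem (Spencer, 1985) gives $D(m)=O(\sqrt{m\log(eL/m)})$ for $1\le m\le L$. Hence $D(T2^{-k})\le C\sqrt{(k+1)2^{-k}T\log(eL/T)}$, and the series defining $\Delta_3$ and $\Delta_{11}$ have the claimed order. ∎

For $L=T$, this extends the $O(\sqrt T)$ bound of Bansal and Spencer (2020) from uniform sign vectors to every distribution on $[-1,1]^T$.

**Example 2.** Consider a sequential experiment in which subject $t$ has outcome $O_t=f_{\epsilon_t}(X_t)+\zeta_t$. Here $f_+,f_-\in\mathcal K$, and the noises $\zeta_t$ are centered, have variance $\sigma^2$, and are independent of each other and of everything else. Estimate the effect $\tau=\frac1T\sum_t(f_+-f_-)(X_t)$ by $\hat\tau=\frac2T\sum_t\epsilon_tO_t$. Then
$$\hat\tau-\tau=\frac1TZ_T(f_++f_-)+\frac2T\sum_t\epsilon_t\zeta_t.$$
If $D(m)=O(m^a)$ with $0<a<1/2$, Theorem 1 gives mean squared error $4\sigma^2/T+O(T^{2a-2})$. The leading term is the same as under perfect balance.

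## 4. Lower Bounds for Discrepancy

For halfspaces in random order, Corollary 1 is tight because there are $T$ points in $\mathbb R^d$ with offline discrepancy $\Omega_d(T^{1/2-1/(2d)})$ (Alexander, 1990). For i.i.d. sources, the classical eigenvalue argument gives a matching bound.

**Theorem 3.** *For each $d\ge2$, there is a class of VC-dimension at most $d$ such that, for every $T$, some i.i.d. source satisfies*
$$\mathbb E\operatorname{disc}(X_1,\dots,X_T)\ge\frac1{2e}T^{1/2-1/(2d)}.$$

**Proof.** Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^d$ for $q=2,4,8,\dots$, and let $\mathcal F$ consist of their affine hyperplanes. Among any $d+1$ points of a hyperplane, one lies in the affine span of the others. Hence no $d+1$ points are shattered.

Choose $q$ with $T^{1/d}\le q\le2T^{1/d}$, and let $\mu$ be uniform on $\mathbb F_q^d$. For any signing, let $w_x$ be the sum of the signs at $x$. Each point lies on $a=(q^d-1)/(q-1)$ hyperplanes, and each pair lies on $b=a-q^{d-1}$ of them. Therefore
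$$\sum_Hw(H)^2=q^{d-1}\sum_xw_x^2+b\Big(\sum_xw_x\Big)^2\ge q^{d-1}U,$$
where $U$ is the number of points sampled exactly once.

There are $qa\le2q^d$ hyperplanes, so the discrepancy is at least $\sqrt{U/(2q)}$. Finally, $\mathbb E\sqrt U\ge\mathbb EU/\sqrt T=\sqrt T(1-q^{-d})^{T-1}\ge\sqrt T/e$. ∎

The next result shows that Theorem 1 needs both a growing factor and randomness in the order. Its second part is due to Jiang et al. (2019).

**Theorem 4.** *Let $\mathcal F$ be the indicators of intervals of $\mathbb R$, for which $D\le1$. For every online algorithm:*

1. *Some list of $T$ points in random order gives $\mathbb E\|Z_T\|=\Omega(\log T/\log\log T)$.*
2. *Some list of $T$ points in a fixed order gives $\mathbb E\|Z_T\|=\Omega(\sqrt T)$.*

**Proof.** A *bisection of length $k$* starts from an interval and uses independent fair signs $s_1,\dots,s_k$. Its $i$th point is the midpoint of the current interval. The interval is then replaced by its right half if $s_i=1$, and by its left half otherwise. The $i$th point depends only on $s_1,\dots,s_{i-1}$. All points with $s_i=1$ lie to the left of all points with $s_i=-1$.

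For part 2, present one bisection of length $T$ in its natural order. Then $\sum_i\epsilon_is_i$ is a sum of $T$ independent fair signs. It is also the difference of the signed sums on two intervals, which gives the bound.

For part 1, let $k$ be the largest integer with $k\cdot k!\,2^k\le T$. Take $\lfloor T/k\rfloor$ independent bisections in disjoint intervals, and put any remaining points elsewhere. Under a random order, each bisection arrives in its natural order with probability $1/k!$, independently of the others.

Condition on the arrival order. In the naturally ordered bisections, each $s_i$ is independent of everything seen when its point is signed. Hence the products of the $s_i$ with the assigned signs are independent and fair. It follows that, with probability at least
$$1-(1-2^{-k}/k!)^{\lfloor T/k\rfloor}\ge1-1/e,$$
some bisection receives exactly the signs $s_1,\dots,s_k$. Some interval then has discrepancy at least $k/2$.

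In both parts, averaging over the bisections yields a fixed list. ∎

## 5. Conclusions and Further Results

We have shown that random arrivals allow an online algorithm to match hereditary discrepancy for every function class. The loss is poly-logarithmic in general and constant for polynomial rates.

The horizon need not be known in Theorem 2. Restarting the algorithm on blocks of lengths $1,2,4,\dots$ gives the bound $Cp\,\Delta_{12}(T)$ for every $T$, by Proposition 1. Taking $p=\log(e/\delta)$ turns each moment bound into a bound that holds with probability $1-\delta$. We have not optimized the logarithmic exponents. The best general factor in Theorem 1 lies between $\log T/\log\log T$ and $\log^4T$, and determining it remains open.

## Appendix A. Proof of Lemma 1

A partial function maps $[n]$ to $\{0,1,*\}$. A class of partial functions *shatters* a set if it realizes every $\{0,1\}$-pattern on that set. Its VC-dimension is the largest size of a shattered set. We use the covering lemma of Alon et al. (2021), and repeat their argument to record the dependence on $n/v$.

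**Lemma 5.** *Let $\mathcal H$ be a nonempty class of partial functions on $[n]$ with VC-dimension $v$. There is a family $\mathcal C$ of subsets of $[n]$ such that every $h\in\mathcal H$ is extended by the indicator of some member of $\mathcal C$, and*
$$\log|\mathcal C|\le2v\log^2(en/v).$$
*The right side is read as $0$ when $v=0$.*

**Proof.** For $\mathcal V\subset\mathcal H$, let $s(\mathcal V)$ count the sets shattered by $\mathcal V$, with $s(\emptyset)=0$. Put $\mathcal V_{i,y}=\{h\in\mathcal V:h(i)=y\}$. Neither $\mathcal V_{i,0}$ nor $\mathcal V_{i,1}$ shatters a set containing $i$. If both shatter $A$, then $\mathcal V$ shatters $A\cup\{i\}$. Hence $s(\mathcal V)\ge s(\mathcal V_{i,0})+s(\mathcal V_{i,1})$.

To extend $h$, start with $\mathcal V=\mathcal H$ and visit $i=1,\dots,n$. Guess the label $y$ that maximizes $s(\mathcal V_{i,y})$, breaking ties toward $0$. If $h(i)=1-y$, write $1-y$ and replace $\mathcal V$ by $\mathcal V_{i,1-y}$. Otherwise write $y$ and keep $\mathcal V$.

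Each replacement at least halves $s(\mathcal V)$, and $h$ stays in $\mathcal V$. So there are at most $u=\lfloor\log_2\sum_{j\le v}\binom nj\rfloor$ replacements, and their positions determine the output. If $v=0$, there is only one output. Otherwise $v\le u\le\min\{n,v\log_2(en/v)\}$, and the number of outputs is at most $(en/u)^u\le(en/v)^u$. ∎

**Proof of Lemma 1.** Put $\beta=\eta/16$ and $a_j=(1+\beta)^j$ for $j\in\mathbb Z$. Each $f\in\mathcal K$ defines a partial function that equals $1$ where $f(x_i)\ge a_{j+1}$, equals $0$ where $f(x_i)\le a_j$, and equals $*$ elsewhere. Let $v_j$ be the VC-dimension of this class, and let $\mathcal C_j$ be the family given by Lemma 5. Since $|f(x_i)|\le D(1)$, we take $\mathcal C_j=\{\emptyset\}$ when $a_j\ge D(1)$.

*Shattering forces discrepancy.* Let $I$ be a shattered set of size $v_j$, and let $\epsilon$ be any signing of $I$. Choose $f\in\mathcal K$ realizing the pattern $1\{\epsilon_i=1\}$, and $f'\in\mathcal K$ realizing its complement. Then $\sum_{i\in I}\epsilon_i(f-f')(x_i)\ge\beta a_jv_j$. Therefore
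$$\beta a_jv_j\le2D(v_j).\tag{11}$$

*Approximation by level sets.* For $f\in\mathcal K$, choose $G_j\in\mathcal C_j$ with
$$\{i:f(x_i)\ge a_{j+1}\}\subset G_j\subset\{i:f(x_i)>a_j\},$$
and set $h=\sum_j\beta a_j1_{G_j}$. If $f(x_i)\le0$, then $h_i=0$. If $a_j<f(x_i)\le a_{j+1}$, the sum telescopes and $h_i\in\{a_j,a_{j+1}\}$. Thus $|h_i-f^+(x_i)|\le\beta f^+(x_i)$, where $f^+=\max\{f,0\}$.

Define $\xi_j=\max_{G\in\mathcal C_j}(|W(G)|-\eta|G|/2)^+$. Since $|W_i|\le4$,
$$\Big|\sum_iW_if^+(x_i)\Big|\le4\beta\sum_if^+(x_i)+\frac\eta2\sum_ih_i+\sum_j\beta a_j\xi_j\le\eta\sum_if^+(x_i)+\sum_j\beta a_j\xi_j.$$
Both $f$ and $|f|$ have the form $f^+\pm(-f)^+$, and $-f\in\mathcal K$. Hence
$$\Gamma_\eta(W)\le2\sum_{j:\,a_j<D(1)}\beta a_j\xi_j.$$

*A union bound at each level.* Take $\lambda=\eta/32$. Regularity gives $\mathbb Ee^{\lambda(\pm W(G)-\eta|G|/2)}\le1$. So $\Pr[\xi_j>z]\le2|\mathcal C_j|e^{-\lambda z}$ for $z\ge0$, which implies $[\xi_j]_p\le(p+\log(2|\mathcal C_j|))/\lambda$. As $\beta/\lambda=2$, we obtain
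$$[\Gamma_\eta(W)]_p\le C\sum_{j:\,a_j<D(1)}a_j\big(p+v_j\log^2(en/v_j)\big).\tag{12}$$

*Summing the levels.* For every $A>0$, we have $\sum_{j:\,a_j\le A}a_j\le2A/\beta$. The terms containing $p$ in (12) therefore total at most $CpD(1)/\beta$.

For the remaining terms, put $m_k=n2^{-k}$ and group together the indices $j$ with $m_k/2<v_j\le m_k$. By (11), these indices satisfy $a_j\le4D(m_k)/(\beta m_k)$. Their $a_j$ thus sum to at most $8D(m_k)/(\beta^2m_k)$. They also satisfy $v_j\log^2(en/v_j)\le4m_k(k+1)^2$. The group contributes at most $C\beta^{-2}(k+1)^2D(m_k)$.

Summing over $k$ and using $D(1)\le\Delta_2(n)$ completes the proof. ∎

## Appendix B. Proofs of Lemmas 3 and 4

Almost surely, every finite i.i.d. sample has profile at most $D$. We may therefore apply Lemma 1 conditionally on such a sample.

**Proof of Lemma 3.** Condition on the history before $B$. First suppose $\xi_t=b_t(X_t)$, and put $V=\sum_{t\in B}(\xi_t\delta_{X_t}-b_t\mu)$.

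For each $t\in B$, draw two independent points from $\mu$. Let a fair coin decide which is $X_t$ and which is a ghost point $X_t'$. Conditionally on the $2n$ points, consider the coefficient vector of
$$W=\sum_{t\in B}\big(b_t(X_t)\delta_{X_t}-b_t(X_t')\delta_{X_t'}\big).$$
Given the earlier coins, the contribution of pair $t$ to $W(G)$ is symmetric. Its square is at most twice the number of members of that pair in $G$. Thus $\mathbb Ee^{\lambda W(G)}\le e^{\lambda^2|G|}$, and $W$ is regular.

Apply Lemma 1 and average over the ghost points. By Jensen's inequality, for each $\gamma\in(0,1]$ there is a variable $\Xi\ge0$ with $[\Xi]_p\le Cp\,\gamma^{-2}\Delta_2(n)$ such that
$$|V(g)|\le\gamma\Big(\sum_{t\in B}|g(X_t)|+n\mu(|g|)\Big)+\Xi\qquad\text{for all }g\in\mathcal K'.\tag{13}$$

Taking $b_t\equiv1$, $g=|f|$ and $\gamma=1/5$ in (13) gives (6) with $Q_B\le5\Xi/4$. This proves the second claim. For general $b_t$, take $\gamma=2\eta/5$ and substitute (6) into (13). We get $N(V,\eta n)\le\Xi+Q_B$, which proves the first claim.

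For random signs, write $\xi_t=\operatorname{sign}(b_t(X_t)-\omega_t)$, with independent $\omega_t$ uniform on $[-1,1]$. Apply the case just proved to the i.i.d. points $(X_t,\omega_t)$, letting the functions in $\mathcal F$ ignore the second coordinate. ∎

**Proof of Lemma 4.** The bound $|\psi|\le6r$ follows from $|\phi_t|\le6r$. Let $P_1$ and $P_2$ be the two blocks of length $n$ that follow $P$, and call their points $z_1,\dots,z_{2n}$. Put
$$V=\sum_{t>n}\big(\phi_t(z_t)\delta_{z_t}-\phi_t\mu\big).$$
Condition on the history up to the end of $P$ and on the unordered sample in $P_1\cup P_2$. Lemma 2, with radius $3r\le1/2$, gives
$$n\psi\mu-Y=R+W-V,$$
where $W$ has a regular coefficient vector.

By the bound on $R$ in Lemma 2 and by (6),
$$N(R,0)=\|R\|\le\sup_{f\in\mathcal K}\Big\{r\sum_{t\in P}|f(X_t)|-3r\sum_{t\in P_1}|f(X_t)|\Big\}\le Q_P+Q_{P_1}.$$
Applying (6) to $P_1\cup P_2$ gives
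$$N(W,\eta n/2)\le\Gamma_{\eta/6}(W)+Q_{P_1\cup P_2}.$$
Each $\phi_t$ is bounded by $1$ and is determined before $z_t$ arrives, so Lemma 3 applies to $N(V,\eta n/2)$.

By Lemmas 1 and 3, each of these three quantities has $[\,\cdot\,]_p$ at most $Cp\,\eta^{-2}\Delta_2(2n)$. The claim follows from (5) and Proposition 1. ∎
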